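# The Kelly Strategy for Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

A note by Viswanathan [1], prompted by the experiment of Haghani and Dewey [2], finds the best bets on a biased coin for a player with extraneous wealth and a concave, differentiable utility. It leaves irregular reward functions open, and its method requires that every final payoff can be replicated. This note treats long games with *arbitrary nondecreasing rewards* and bounded i.i.d. returns on any number of assets. The reward may jump, need not be concave, need not resemble a power, and may change with the length of the game.

The answer is a one-dimensional rule. Score each order of magnitude of final wealth by the reward it adds, discounted by a large deviation cost. If one growth rate scores strictly best and lies in the range served by risk-averse power utilities, then *the exactly optimal bet converges to the power-utility bet that aims at that rate*. This needs a nonlattice condition, which cannot be dropped. Ties between scores are rare: uniformly over all rewards, they spoil only a vanishing proportion of horizons. The rule gives the limiting optimal bet with extraneous wealth, with a capped payout, and with a goal and a deadline.

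## 1 Setup

The player starts with game wealth 1 and plays $n$ rounds. The returns $R_1,\dots,R_n$ are independent copies of a bounded vector $R\in\mathbb R^d$, and $\mathcal F_t$ is generated by the first $t$ of them. Before each round the player chooses a bet $b\in B$, and game wealth is multiplied by $X_b=1+b\cdot R$. We assume:

- $B$ is compact and convex, $0\in B$, and $X_b\ge0$ almost surely for $b\in B$. Ruin is allowed.
- There is an edge: $E[b\cdot R]>0$ for some $b\in B$.
- Every position can lose: $P(b\cdot R<0)>0$ for all nonzero $b\in\mathbb R^d$.

Since $B$ is convex, sums and positive multiples of wealth processes are wealth processes.

A *reward* is a nonconstant, nondecreasing, right-continuous function $U:[0,\infty)\to\mathbb R$ with $U(g)=o(g)$ as $g\to\infty$. The growth condition is harmless in a given game, where wealth is bounded. Extraneous wealth $w$, another stake $g_0$ and interest $r$ are absorbed by using $U(w+g_0e^{rn}g)$. We therefore let the reward $U_n$ depend on $n$. Put

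$$TU(g)=\max_{b\in B}E\,U(gX_b).$$

Upper semicontinuity and compactness give optimal strategies. The value of the game from stake $g$ is $T^nU_n(g)$, and an optimal first bet is any maximizer of $E\,T^{n-1}U_n(X_b)$.

The closest earlier results are the turnpike theorems, which begin with Mossin [3]. They fix a concave utility that resembles a power at large wealth, and show that the optimal bet approaches the bet for that power [4, 5, 6]. The robustness results of [7] allow nonconcavity, but keep concavity and a power shape at large wealth. In complete markets without atoms, a nonconcave reward can be replaced by its concave envelope [8], and the Brownian goal problem has an explicit solution [9]. Neither device is available here.

Pham [10] and Stutzer [11] related growth targets to power utilities, and the cost $I$ below comes from that duality. It determines exponential rates, which a single bet does not affect, so it does not by itself determine the optimal bet. For a goal with a deadline, Taga, Oymak and Shekhar [12] give sufficient conditions for departing from Kelly betting and compute a phase diagram numerically.

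## 2 Convenient notation

For $\theta<1$ let $u_\theta(g)=(g^\theta-1)/\theta$, with $u_0=\log$. Let $b(\theta)$ be the unique maximizer of $E\,u_\theta(X_b)$, so $b(0)$ is the Kelly bet. Write $\hat X_\theta=X_{b(\theta)}$ and

$$\Lambda(\theta)=\log E\hat X_\theta^{\theta},\qquad \frac{dQ_\theta}{dP}=\hat X_\theta^{\theta}e^{-\Lambda(\theta)},\qquad c(\theta)=E_\theta\log\hat X_\theta .$$

Here $E_\theta$ is expectation when the returns are independent with law $Q_\theta$. We say that $b(\theta)$ *aims at* the growth rate $c(\theta)$. The Kelly growth rate is $\kappa=c(0)$. The cost of a rate $v\ge0$ is

$$I(v)=\sup_{\theta<1}\,\{\theta v-\Lambda(\theta)\}.$$

**Lemma 1.**

(a) *$\hat X_\theta$ is almost surely positive, is not constant, and satisfies $E_\theta[X_b/\hat X_\theta]\le1$ for all $b\in B$. Hence $E_\theta[G_n/\hat G_n]\le G_0$ for every wealth process $G$, where $\hat G$ starts from 1 and always bets $b(\theta)$.*

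(b) *$b(\theta)$ is continuous and $\Lambda'=c$. The function $c$ is a continuous, strictly increasing map of $(-\infty,1)$ onto a bounded interval $(0,\bar c)$. The cost $I$ is finite, convex and uniformly continuous on $[0,\infty)$, has slope 1 beyond $\bar c$, and satisfies*

$$I(c(\theta))=\theta c(\theta)-\Lambda(\theta),\qquad I'(c(\theta))=\theta .$$

(c) *If $v\ge\kappa$, every wealth process from 1 has $P(G_n\ge e^{nv})\le e^{-nI(v)}$. If $0\le v\le\kappa$, some constant bet has $P(\hat G_n\le e^{nv})\le2e^{-nI(v)}$.*

*Proof.* (a) Differentiate along the segment from $b(\theta)$ to $(1-\delta)b$, using monotone convergence, and let $\delta\to0$. This gives $E[\hat X_\theta^{\theta-1}X_b]\le E\hat X_\theta^\theta$. Taking $b=0$ proves positivity. The edge rules out $b(\theta)=0$, so $b(\theta)\cdot R$ takes both signs.

(b) Let $\theta_k\to\theta$ and $b(\theta_k)\to b^*$. By (a), $E\hat X_{\theta_k}^{\theta_k-1}$ is bounded, so $\hat X_{\theta_k}^{\theta_k}(1+|\log\hat X_{\theta_k}|)$ is uniformly integrable. By Fatou's lemma $b^*$ satisfies the first-order condition in (a), and concavity gives $b^*=b(\theta)$. Thus $b,\Lambda,c$ are continuous. Also $c$ is bounded above, and $c>0$ by Jensen's inequality and $E_\theta[1/\hat X_\theta]\le1$.

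For $\theta'\ne\theta$, Jensen's inequality gives

$$\theta'E_\theta\log X_b-\theta c(\theta)+\Lambda(\theta)\le\log EX_b^{\theta'}.$$

If $\theta'\ge0$, take $b=b(\theta)$. If $\theta'<0$, take $b=b(\theta')$ and use $E_\theta\log X_b\le c(\theta)$, which follows from (a). In both cases

$$\Lambda(\theta')\ge\Lambda(\theta)+(\theta'-\theta)c(\theta).$$

Equality would force $X_b=\hat X_\theta$ and $\hat X_\theta^{\theta'-\theta}$ constant. So $\Lambda$ is strictly convex with derivative $c$.

For $\theta\ge0$ we have $\Lambda\ge0$. For $\theta<0$ we have $e^{\Lambda}\ge\inf_{|b|=1}P(b\cdot R<0)$, which is positive by lower semicontinuity. So $\Lambda$ is bounded below, whence $I(0)<\infty$ and $c(-\infty)=0$. The rest is standard for Legendre transforms.

(c) For $v\ge\kappa$ the supremum defining $I$ may be taken over $\theta\ge0$, where $EG_n^\theta\le e^{n\Lambda(\theta)}$. For $v\le\kappa$ it may be taken over $\theta\le0$, where $E\hat G_n^\theta=e^{n\Lambda(\theta)}$. Apply Markov's inequality. ∎

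Call $[0,e]$ *level* 0, and $(e^j,e^{j+1}]$ level $j$ for $j\ge1$. The rewards added by these levels are

$$\Delta_n(0)=U_n(e)-U_n(0),\qquad \Delta_n(j)=U_n(e^{j+1})-U_n(e^j).$$

The *score* of level $j$ is

$$s_n(j)=\tfrac1n\log\Delta_n(j)-I(j/n). \tag{1}$$

Scores tend to $-\infty$ as $j\to\infty$. Let $M_n$ be the top score, and $j_n$ the highest level attaining it.

The rewards $U_n$ have *target* $c$ if for each $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$,

$$s_n(j)\le M_n-\eta\quad\text{whenever } |j/n-c|\ge\varepsilon. \tag{2}$$

Here $n$ may run through any sequence tending to infinity. Note that (2) implies $j_n/n\to c$.

Finally, call $\theta$ *nonlattice* if $\log\hat X_\theta$ is not confined to an arithmetic progression. If $R$ has a density, every $\theta$ is nonlattice.

**Theorem 1.** *Let $U_n$ be any rewards with target $c(\gamma)$, where $\gamma<1$ is nonlattice. Then every sequence of optimal first bets converges to $b(\gamma)$. Moreover, locally uniformly in $g>0$,*

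$$\frac{T^nU_n(g)-T^nU_n(1)}{T^nU_n(2)-T^nU_n(1)}\longrightarrow\frac{u_\gamma(g)}{u_\gamma(2)} . \tag{3}$$

Section 3 proves (3) for a smoothed reward, and Section 5 removes the smoothing.

## 3 Solution for smoothed rewards

Assume the hypotheses of Theorem 1, and write $c=c(\gamma)$, $u=u_\gamma$, $Q=Q_\gamma$. Let $\eta_0$ be the gap in (2) for $\varepsilon=c/2$. Fix $\lambda>1$, and any $a>1$ so large that, for $0\le v\le v'$,

$$I(v)-I(v')\le\begin{cases}a(v'-v)+\eta_0/2&\text{always},\\ (a-1)(v'-v)&\text{if } v\ge c/2.\end{cases} \tag{4}$$

All large $a$ qualify, by Lemma 1(b). Let $Z_1$ be uniform on $[1/\lambda,1]$, and let $Z_2$ be independent with $P(Z_2\le z)=z^a$ on $[0,1]$. Define

$$\bar U(g)=E\,U_n(gZ_1),\qquad F(g)=E\,\bar U(gZ_2)=ag^{-a}\int_0^g\bar U(z)z^{a-1}dz,\qquad W_t=T^tF .$$

All three depend on $n$. The reward $F$ still need not be concave.

**Proposition 1.** *For each $K>1$ there are $\rho_n>0$ such that, for all $g_1,g_2\in[1/K,K]$,*

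$$\frac{W_n(g_2)-W_n(g_1)}{\rho_n}\to u(g_2)-u(g_1).$$

We will see that optimal play is Kelly play under a distorted probability, and that in most rounds the distorted law is close to $Q$. One run of such rounds gives a lower bound on the increments of the value function in mid-game. Adding two strategies together then carries that bound back to the start.

**Properties of $F$.** The function $\bar U$ is continuous and nondecreasing. So $F$ is continuous, and $gF'(g)=a(\bar U(g)-F(g))$ is continuous, with value 0 at $g=0$. The integral formula gives $z^aF(zg)-F(g)\ge(z^a-1)\bar U(g)$ for every $z>0$. Equivalently,

$$F(zg)\ \ge\ (1-z^{-a})\bar U(g)+z^{-a}F(g)\ =\ F(g)+gF'(g)\,\frac{1-z^{-a}}a . \tag{5}$$

Take $z=\lambda$ and $g=\lambda x$, and use $\bar U(\lambda x)\ge U_n(x)$. Together with the definition of $F$, this gives

$$F(x)\le U_n(x),\qquad (1-\lambda^{-a})U_n(x)+\lambda^{-a}F(x)\le F(\lambda^2x). \tag{6}$$

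Let $G$ be an optimal wealth process for $F$ from a stake $g=g_n\in[1/K,K]$, and put

$$m_t=E[G_nF'(G_n)\mid\mathcal F_t].$$

A player holding $zG_t$ at time $t$ can copy the bets of $G$. So (5) gives, almost surely and for all $z>0$,

$$W_{n-t}(zG_t)\ge W_{n-t}(G_t)+m_t\,\frac{1-z^{-a}}a . \tag{7}$$

At $t=0$ this holds for any stake, and says that $W_n$ has a supporting line everywhere as a function of $-g^{-a}$. It is therefore convex in that variable. In particular $W_n$ is locally Lipschitz, and $gW_n'(g)=m_0$ wherever the derivative exists.

**Lemma 2.** $\frac1n\log m_0\ge M_n-o(1)$.

*Proof.* Choose $\theta$ with $c(\theta)=c+\varepsilon$, and let $\hat G$ always bet $b(\theta)$. Let $z=e^{-2\varepsilon n}$, and let $G'$ be optimal from $zg$. By Chebyshev's inequality and Lemma 1(a), the event

$$|\log\hat G_n-n(c+\varepsilon)|\le n^{2/3},\qquad G'_n\le nzg\,\hat G_n$$

has $Q_\theta$-probability tending to 1. Its $P$-probability is thus at least $e^{-nI(c+\varepsilon)-o(n)}$.

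On this event $G'_n\le e^{j_n}$ and $g\hat G_n/2\ge\lambda^2e^{j_n+1}$, for large $n$. By (6), adding $g\hat G_n/2$ to $G'_n$ then raises $F$ by at least $(1-\lambda^{-a})\Delta_n(j_n)$. Elsewhere the addition does not lower $F$. Combining this with (7),

$$m_0z^{-a}/a\ \ge\ W_n(g)-W_n(zg)\ \ge\ \Delta_n(j_n)\,e^{-nI(c+\varepsilon)-o(n)} .$$

Take logarithms and let $\varepsilon\to0$. ∎

In particular $m_0>0$ for large $n$. Define a probability $P^*$ by

$$L=\frac{dP^*}{dP}=\frac{G_nF'(G_n)}{m_0}.$$

Under $P^*$ there is no ruin. For concave utilities this change of measure is familiar [5, 13]. Its main property does not need concavity.

**Lemma 3.** *Every wealth process $G'$ satisfies $E^*[G'_t/G_t]\le G'_0/g$ for $t\le n$.*

*Proof.* We may assume $G'_0=g$. We may also assume $t=n$, by letting $G'$ copy the bets of $G$ after time $t$. Optimality gives

$$E\big[F((1-\varepsilon)G_n+\varepsilon G'_n)-F((1-\varepsilon)G_n)\big]\le E\big[F(G_n)-F((1-\varepsilon)G_n)\big].$$

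Divide by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma on the left and bounded convergence on the right give $E[G'_nF'(G_n);G_n>0]\le m_0$. ∎

Below, "with high probability" means with $P^*$-probability tending to 1.

**Lemma 4.** *With high probability, $\log G_n=nc+o(n)$ and $\log L\le nI(c)+o(n)$.*

*Proof.* Only $O(n)$ levels can be reached, and we consider only those. Let $D_j$ be the supremum of $xF'(x)$ on level $j$. We have $xF'(x)\le a(U_n(x)-F(x))$ and $P(Z_1Z_2\le z)\le(\lambda z)^a$. Hence

$$D_j\le a(\lambda e)^a\sum_{i\le j}e^{-a(j-i)}\Delta_n(i).$$

Multiply the $i$th term of the sum by $e^{-nI(j/n)}$. By (4), the result is at most $e^{n(M_n-\eta_0/2)}$ if $i\le nc/2$, and at most $e^{ns_n(i)-(j-i)}$ otherwise. If $|j/n-c|\ge\varepsilon$, then either $|i/n-c|\ge\varepsilon/2$ or $j-i\ge\varepsilon n/2$. So for some $\eta'=\eta'(\varepsilon)>0$ and all large $n$,

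$$\tfrac1n\log D_j-I(j/n)\le\begin{cases}M_n+o(1)&\text{for all } j,\\ M_n-\eta'&\text{if } |j/n-c|\ge\varepsilon.\end{cases} \tag{8}$$

Next we claim that, uniformly in $j$,

$$P^*(G_n\in\text{level } j)\le Kn^{-2}+D_j\,e^{-nI(j/n)+o(n)}/m_0 . \tag{9}$$

For $j\ge n\kappa$, apply Lemma 1(c) to $\{G_n>e^j\}$. For $j<n\kappa$, use the constant bet that Lemma 1(c) supplies for $\{\hat G_n\le n^2e^{j+1}\}$, and note that $P^*(\hat G_n>n^2G_n)\le Kn^{-2}$ by Lemma 3. In both cases the rate differs from $j/n$ by $O(\log n/n)$, and $I$ is uniformly continuous. If this shift crosses $\kappa$, then $I(j/n)=o(1)$ and the trivial probability bound suffices.

Sum (9) over $|j/n-c|\ge\varepsilon$. By (8) and Lemma 2 the sum tends to 0, which is the first assertion. The second follows from $L\le D_j/m_0$, (8) and Lemma 2. ∎

Let $q_t$ be the conditional law of $R_{t+1}$ given $\mathcal F_t$ under $P^*$, and let $b_t$ be the bet of $G$ in that round. Put

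$$H_t=1-\int\sqrt{dq_t/dQ}\;dQ .$$

The total variation distance between $q_t$ and $Q$ lies between $H_t$ and $\sqrt{2H_t}$.

**Lemma 5.** *We have $\frac1n\sum_{t<n}E^*H_t\to0$. Also, for each $\varepsilon>0$ there is $\delta>0$, independent of $n$ and $t$, such that $P^*$-almost surely $H_t<\delta$ implies $|b_t-b(\gamma)|<\varepsilon$.*

*Proof.* Let $\hat G$ always bet $b(\gamma)$, and put $\mathcal L=dP^*/dQ^{\otimes n}=L\,\hat G_n^{-\gamma}e^{n\Lambda(\gamma)}$. By Lemma 4 and $I(c)=\gamma c-\Lambda(\gamma)$, with high probability

$$\log\mathcal L\le\gamma\log(G_n/\hat G_n)+o(n).$$

If $\gamma\le0$, use $\hat G_n/G_n\le n$, which holds with high probability by Lemma 3. If $0<\gamma<1$, use $E^*[G_n/(\hat G_n\mathcal L)]\le E_\gamma[G_n/\hat G_n]\le K$, so that $G_n/\hat G_n\le n\mathcal L$ with high probability. Either way, $\log\mathcal L\le o(n)$ with high probability.

We now use the Hellinger supermartingale [14]. Since

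$$E^*\big[(dq_t/dQ)(R_{t+1})^{-1/2}\mid\mathcal F_t\big]=1-H_t\le e^{-H_t},$$

we have $E^*[\mathcal L^{-1/2}\exp\sum H_t]\le1$. So $\sum H_t=o(n)$ with high probability, and also in mean, as $0\le H_t\le1$.

For the second part, apply Lemma 3 to the process that copies $G$ except for betting $b(\gamma)$ in round $t+1$ on a chosen event in $\mathcal F_t$. This gives $\int\hat X_\gamma/X_{b_t}\,dq_t\le1$. Suppose laws $q^k\ll Q$ and bets $b^k$ satisfy this inequality, with $q^k\to Q$ in total variation and $b^k\to b^*$. Along a subsequence the densities converge almost surely, so Fatou's lemma gives $E_\gamma[\hat X_\gamma/X_{b^*}]\le1$. By Lemma 1(a), also $E_\gamma[X_{b^*}/\hat X_\gamma]\le1$. Since $z+1/z>2$ for $z\ne1$, we get $b^*=b(\gamma)$. Compactness of $B$ finishes the proof. ∎

The next lemma is the only place where the nonlattice condition is used.

**Lemma 6.** *Fix $\varepsilon>0$ and $K'>1$. For all large $n$ there are a time $\tau\le n$ and an event $\mathcal G\in\mathcal F_\tau$ with $P^*(\mathcal G)\ge1-\varepsilon$, on which*

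$$W_{n-\tau}(z_2G_\tau)-W_{n-\tau}(z_1G_\tau)\ge m_\tau\,\big(u(z_2)-u(z_1)-\varepsilon\big)$$

*for all $1/K'\le z_1\le z_2\le K'$.*

*Proof.* Fix a small $\delta>0$. Under $Q$, $\log\hat X_\gamma$ has finite variance $\sigma^2$, by Lemma 1(a). Let $S$ be a sum of $k$ independent copies of it, and choose $A$ so that $Q(|S-kc|>A\sqrt k)\le\varepsilon/2$ for all $k$. Stone's local limit theorem [15] for nonlattice variables of finite variance says that, as $k\to\infty$,

$$\sqrt k\;Q(S\in[x,x+\delta])-\frac{\delta}{\sigma\sqrt{2\pi}}\,e^{-(x-kc)^2/(2k\sigma^2)}\to0\quad\text{uniformly in } x.$$

So we can fix $k$ such that $A\sqrt k\ge\log K'+1$ and every interval $[i\delta,(i+1)\delta]$, $i\in\mathbb Z$, meeting $[kc-2A\sqrt k,\,kc+2A\sqrt k]$ has positive probability. Let $p_0$ be the least of these finitely many probabilities.

By Lemma 5 there are times $t=t_n\le n-k$ with $\sum_{s=t}^{t+k-1}E^*H_s\to0$. Put $\tau=t+k$. Let $P^\circ$ be the law on $\mathcal F_\tau$ that agrees with $P^*$ up to time $t$ and then draws $k$ independent returns from $Q$. Coupling round by round shows that the total variation distance between $P^*$ and $P^\circ$ on $\mathcal F_\tau$ tends to 0.

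Now let $S$ be the sum of $\log\hat X_\gamma$ over these $k$ rounds, and let $\xi=\log(G_\tau/G_t)$. The density of $P^*$ with respect to $P^\circ$ is $(m_\tau/m_t)e^{-\gamma S+k\Lambda(\gamma)}$, and it tends to 1 in $P^\circ$-probability. By Lemma 5 the $k$ bets tend to $b(\gamma)$ in probability, so $\xi-S\to0$ in probability. Writing $\mu=m_te^{-k\Lambda(\gamma)}$, the event

$$\mathcal E=\{|\xi-S|\le\delta,\ \ |\log(m_\tau/\mu)-\gamma\xi|\le\delta\}$$

therefore has $P^\circ$-probability tending to 1. Define

$$\mathcal G=\mathcal E\cap\{|S-kc|\le A\sqrt k\}\cap\{P^\circ(\mathcal E\mid\mathcal F_t)>1-p_0\}.$$

Then $P^*(\mathcal G)\ge1-\varepsilon$ for large $n$.

Fix a history up to time $t$ with $P^\circ(\mathcal E\mid\mathcal F_t)>1-p_0$, and put $\phi(x)=W_{n-\tau}(G_te^x)$. Each of our intervals contains the value of $S$ for some continuation in $\mathcal E$ along which (7) holds at time $\tau$. The corresponding values of $\xi$ form a finite set of points $x$, which comes within $2\delta$ of every point of $[kc-2A\sqrt k,\,kc+2A\sqrt k]$. At each such $x$, for $0\le h\le4\delta$, (7) gives

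$$\phi(x+h)-\phi(x)\ge\mu e^{\gamma x-\delta}\,\frac{1-e^{-ah}}a\ge(1-C\delta)\,\mu\int_x^{x+h}e^{\gamma y}dy,$$

where $C$ depends only on $a$ and $\gamma$.

On $\mathcal G$, the interval $[\xi+\log z_1,\ \xi+\log z_2]$ lies in the range covered by these points. Add the last inequality over consecutive points in that interval, and use monotonicity of $\phi$ on the two end gaps. Since $\mu e^{\gamma\xi}\ge e^{-\delta}m_\tau$, the increment of $\phi$ is at least $m_\tau(u(z_2)-u(z_1)-C'\delta)$. Here $C'$ depends on $a,\gamma,K'$ but not on $k$. So it suffices to choose $\delta\le\varepsilon/C'$ at the outset. ∎

*Proof of Proposition 1.* Let $\rho_n$ be the essential supremum of $x^{1-\gamma}W_n'(x)$ on $[1/K,K]$. It is finite, and positive by Lemma 2. For $g_1<g_2$, integration gives

$$W_n(g_2)-W_n(g_1)\le\rho_n\,(u(g_2)-u(g_1)).$$

For the reverse bound, choose the stake $g=g_n$ to be a point of differentiability with $m_0g^{-\gamma}\ge(1-1/n)\rho_n$. Let $G'$ be optimal from $g_1$, and put $h=(g_2-g_1)/g$. Then $G'+hG$ is a wealth process from $g_2$, so

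$$W_n(g_2)-W_n(g_1)\ge E\big[W_{n-\tau}(G'_\tau+hG_\tau)-W_{n-\tau}(G'_\tau)\big]. \tag{10}$$

The integrand is nonnegative, so no estimate is needed off $\mathcal G$.

Fix $0<\beta<(g_2-g_1)/K$, and let

$$\psi(z)=u(z+h)-u(z+\beta)=\int_\beta^h(z+y)^{\gamma-1}dy,\qquad z\ge0 .$$

This function is convex and decreasing. It is bounded and tends to 0 at infinity, uniformly in $n$. Take $K'\ge1/\beta$ so large that $\psi(z)\le\varepsilon$ whenever $z+h>K'$, and take $\tau,\mathcal G$ from Lemma 6.

Put $\zeta=G'_\tau/G_\tau$. On $\mathcal G$ the integrand in (10) is at least $m_\tau(\psi(\zeta)-\varepsilon)$. This follows from Lemma 6 if $\zeta+h\le K'$, and from nonnegativity otherwise. By Lemma 3, $E^*\zeta\le g_1/g$. Jensen's inequality now gives

$$W_n(g_2)-W_n(g_1)\ge m_0\big(\psi(g_1/g)-\varepsilon-\varepsilon\psi(0)\big).$$

Divide by $\rho_n$, and let $n\to\infty$, then $\varepsilon\to0$, then $\beta\to0$. Since $u(g_2/g)-u(g_1/g)=g^{-\gamma}(u(g_2)-u(g_1))$, the result follows. ∎

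## 4 Example: the coin

Let $R=\pm1$, with heads probability $p>1/2$ and $B=[-1,1]$. Under $Q_\theta$ heads has probability $(1+b)/2$, where $b=b(\theta)$. So the bet $b$ aims at the rate

$$c=\tfrac12\big[(1+b)\log(1+b)+(1-b)\log(1-b)\big]. \tag{11}$$

A coin is always lattice, so Theorem 1 does not apply to it. For smooth concave rewards, the symmetry found in [1] takes the place of Lemma 6.

**Proposition 2.** *For the coin, let $U_n$ be strictly concave rewards, differentiable on $(0,\infty)$, with target $c(\gamma)$. Then the optimal first bet converges to $b(\gamma)$.*

*Proof.* Use $F=U_n$ itself, with stake 1. Now $W_n$ is concave and is touched from below at 1 by $z\mapsto EF(zG_n)$. So $W_n'(1)=m_0$, and

$$W_n(e^{2\varepsilon n})-W_n(1)\le m_0e^{2\varepsilon n}.$$

Lemma 2 follows as before, on taking $c(\theta)=c-\varepsilon$ and adding $(e^{2\varepsilon n}-1)\hat G$ to $G$. Concavity gives $D_j\le C\Delta_n(\max(j-1,0))$, and hence (8). So Lemmas 3 to 5 hold.

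The attainable final wealths are the nonnegative functions of the $2^n$ paths with unweighted average 1. The optimum is unique, so it depends only on the number of heads, as in [1]. Hence $P^*$ is exchangeable, and $q_0=E^*q_t$ for every $t$. Lemma 5 gives $H_0\to0$, and then $b_0\to b(\gamma)$. ∎

For the reward $\log(w+g)$, the target is the larger of $\kappa$ and $(\log w)/n$, as the Corollary in Section 5 shows. In [1], the game with $p=0.6$, $w=1000$ and 25 flips has optimal first bet about 0.659, against a Kelly bet of 0.2. Solving (11) with $c=(\log1000)/25$ gives 0.71.

For general rewards the coin really is an exception. Fix $q\in(1/2,1)$, and put

$$k=\lfloor qn\rfloor,\qquad N=\sum_{i>k}\binom ni+\Big\lfloor\tfrac12\binom nk\Big\rfloor .$$

Pay 1 if final wealth is at least $2^n/N$, and 0 otherwise. These rewards have the target (11) with $b=2q-1$. An optimal strategy funds $N$ likeliest paths, and its first bet is $2f-1$, where $f$ is the fraction of them that begin with heads. Any half of the paths with $k$ heads may be chosen, and $N=O(\binom nk)$. So the optimal first bets spread over a range whose length does not tend to 0. The nonlattice condition in Theorem 1 cannot be removed.

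## 5 Solution for arbitrary rewards

*Proof of Theorem 1.* Write $V_n=T^nU_n$. Add an optimal process for $U_n$ from $g$ to an optimal process for $F$ from $g_0>0$. Apply (6) to their sum, and use monotonicity. This gives

$$W_n(g)\le V_n(g),\qquad (1-\lambda^{-a})V_n(g)+\lambda^{-a}W_n(g_0)\le W_n\big(\lambda^2(g+g_0)\big).$$

Apply Proposition 1 with $K$ large. All limit points of $(V_n(g)-W_n(1))/\rho_n$ lie between

$$u(g)\qquad\text{and}\qquad\frac{u(\lambda^2(g+g_0))-\lambda^{-a}u(g_0)}{1-\lambda^{-a}} .$$

Choose $g_0$ small, then $\lambda$ close to 1, then $a$ large. The two bounds become as close as we like at the three stakes $g$, 1 and 2. The ratio in (3) does not depend on these choices, so it converges. Convergence is locally uniform because the functions are monotone and the limit is continuous.

By Lemma 1(b), $nI(j/n)-(n-1)I(j/(n-1))=o(n)$ uniformly in $j$. So the rewards $U_n$ have the same target when played for $n-1$ rounds. Hence some increasing affine transform $f_n$ of $T^{n-1}U_n$ converges locally uniformly to $u$.

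Let $b^*$ be a limit point of optimal first bets. For $0<\delta,\delta'<1$, compare these bets with $(1-\delta')b(\gamma)$, whose multiplier is bounded away from 0. Since $f_n(x)\le f_n(\max(x,\delta))$,

$$E\,u(\max(X_{b^*},\delta))\ \ge\ E\,u(X_{(1-\delta')b(\gamma)})\ \ge\ (1-\delta')\,E\,u(\hat X_\gamma).$$

Let $\delta,\delta'\to0$. Then $b^*$ maximizes $E\,u(X_b)$, so $b^*=b(\gamma)$. ∎

**Corollary.** *Let $w_n\ge1$ and $(\log w_n)/n\to\omega<\bar c$. The following rewards have the stated target. The optimal first bet converges to the bet aiming at that target, provided its exponent is nonlattice.*

1. *Extraneous wealth, $U_n(g)=\log(w_n+g)$: the target is $\max(\omega,\kappa)$.*
2. *A goal, $U_n(g)=\mathbf 1\{g\ge w_n\}$, or a cap, $U_n(g)=\min(g,w_n)$, with $\omega>0$: the target is $\omega$.*
3. *A fixed reward with $\log\Delta(j)\le\gamma j+o(j)$ for some $\gamma<1$, and equality along an increasing sequence of levels whose consecutive ratios tend to 1: the target is $c(\gamma)$.*

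*Proof.* Write $v=j/n$. In case 1, $\Delta_n(j)$ is within constant factors of $\min(1,e^j/w_n)$, so the score is $\min(0,v-\omega)-I(v)+o(1)$. For a goal, only one level has a finite score. For a cap, the score is $v-I(v)+o(1)$ on levels below the cap, at most that on the level containing it, and $-\infty$ above. In case 3, the score is at most $\gamma v-I(v)+o(1)(1+v)$, with equality at some levels where $v\to c(\gamma)$. In each case (2) follows from Lemma 1(b). ∎

Case 1 locates a threshold. In the limit, extraneous wealth has no effect if Kelly growth would overtake it before the game ends. Otherwise the player should aim at the growth rate that just reaches it.

Since the player may stop betting, the goal in case 2 is the same as reaching $w_n$ by round $n$. So case 2 gives the limiting optimal action for the problem of [12], when the logarithmic distance to the goal is proportional to the time left. The exponent is positive behind the Kelly schedule, and negative ahead of it.

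Case 3 covers regularly varying marginal utilities as in [4], for rewards finite at zero. It also covers rewards with no useful derivative. A player paid one unit for each of the milestones $e,e^4,e^9,e^{16},\dots$ that final wealth reaches should, in the limit, open with the Kelly bet.

## 6 Efficient calculation

The functions $b$, $c$ and $I$ depend only on the one-round game, and can be tabulated once. The rule is then to find the top-scoring level $j_n$, solve $c(\theta)=j_n/n$, and bet $b(\theta)$. The reward can be made constant beyond the largest reachable wealth, so this takes $O(n)$ evaluations of it.

The rule does not check the separation condition (2). The next result shows that this rarely matters, whatever the reward.

**Theorem 2.** *Let $J\subset(-\infty,1)$ be a compact interval of nonlattice exponents, and let $\varepsilon>0$. There is $N_0$ such that the following holds for every $N\ge N_0$ and every reward $U$. For all but at most $\varepsilon N$ horizons $n\in[N,2N]$, if $j_n/n=c(\theta)$ with $\theta\in J$, then every optimal first bet is within $\varepsilon$ of $b(\theta)$.*

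*Proof.* For real $t>0$ put $\sigma_t(j)=\log\Delta(j)-tI(j/t)$, so that $\sigma_n=ns_n$. On levels with $\Delta(j)>0$ we have $\partial_t\sigma_t(j)=\ell(j/t)$, where $\ell(v)=vI'(v)-I(v)$ and $\ell(0)=-I(0)$. The function $\ell$ is continuous and nondecreasing. It is strictly increasing on $(0,\bar c)$, since $\ell(c(\theta))=\Lambda(\theta)$. Thus higher levels gain on lower ones as $t$ grows, and $j_n$ is nondecreasing in $n$.

Call $n$ an $(\alpha,\eta)$-*tie* if $j_n/n\in c(J)$ and some level $i$ with $|i-j_n|\ge\alpha n$ has $s_n(i)>M_n-\eta$. Fix a small $\alpha>0$. There is $\chi>0$ such that, for all $v\in c(J)$ and all $z$ close enough to 1,

$$\ell(z(v+\alpha))-\ell(z(v+\alpha/2))\ge\chi,\qquad \ell(z(v-\alpha/2))-\ell(z(v-\alpha))\ge\chi .$$

Take $\eta$ small and $N$ large, put $l=\lceil2\eta N/\chi\rceil$, and let $n\in[N,2N]$ be a tie.

If $i>j_n$, then between horizons $n$ and $n+l$ level $i$ gains at least $l\chi\ge\eta n$ on every level $j\le j_n+\alpha n/2$. So $j_{n+l}>j_n+\alpha n/2$. If $i<j_n$, the same argument backwards gives $j_{n-l}<j_n-\alpha n/2$. Writing $\hat\jmath_n=\min(j_n,2\bar cN)$, in both cases

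$$\hat\jmath_{n+l}-\hat\jmath_{n-l}\ge\alpha N/2 .$$

The left side is nonnegative for every $n$, and its sum over $[N,2N]$ telescopes to at most $4l\bar cN$. So there are at most $8\bar c\,l/\alpha$ ties, whatever the reward.

Now take small $\alpha_k\downarrow0$. Choose $\eta_k>0$ so that there are at most $\varepsilon2^{-k}N$ ties of type $(\alpha_k,\eta_k)$, once $N$ is large depending on $k$.

We claim there is $k_0$, independent of $U$, such that the conclusion holds at every $n\ge k_0$ which is not an $(\alpha_k,\eta_k)$-tie for any $k\le k_0$. Otherwise, pick a counterexample $(U,n)$ for each $k_0$. Pass to a subsequence with $n$ increasing and $j_n/n\to c(\gamma)$, $\gamma\in J$. These rewards have target $c(\gamma)$, which contradicts Theorem 1 and the continuity of $b(\theta)$.

Summing the numbers of ties over $k\le k_0$ proves the theorem. ∎

## 7 Conclusion

In a long game with a separated target, the shape of the reward affects the limiting bet through one number, the growth rate that maximizes the score (1). Dynamic programming then produces a power utility by itself, even from a reward with jumps or convex stretches. This answers, for long nonlattice games, the question about irregular rewards left open in [1].

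The theorems give no rate of convergence. They do not identify the bet at a tie, or when the best rate tends to 0 or to $\bar c$ or beyond. The lattice case is covered only for the coin with strictly concave, differentiable rewards, and Section 4 shows that the general statement is false there.
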